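# The Minimax Regret of Adversarial Bandit Task Assignment, With and Without Aborts

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit task assignment, tasks have random processing times and the set of running tasks must obey a combinatorial constraint. For stochastic rewards, regret $\tilde O(\sqrt T)$ is attainable under every constraint. This paper determines the minimax regret for adversarial rewards in continuous time, up to logarithmic factors, for each constraint and each choice of regular processing-time distributions. If running tasks may be aborted, the minimax regret is

$$\tilde\Theta\big(T^{(2\kappa-1)/(3\kappa-1)}\big),$$

where $\kappa$ is the largest number of tasks dropped along an edge of the constraint polytope. Constraints thus form an infinite hierarchy with exponents $1/2,\,3/5,\,5/8,\,7/11,\dots$. If aborts are forbidden, the regret is given by an explicit formula in the polytope edges and the hazard rates of the processing times. It is polynomially larger whenever $\kappa\ge2$, and three tasks suffice to produce every exponent in $[5/8,2/3)$. One algorithm attains all of these rates without knowing the distributions.

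## 1 Introduction

This paper determines how hard *bandit task assignment* is when an adversary chooses the rewards. In this problem, introduced by Ito et al. [11], a player starts tasks over time, and the tasks in progress must always form a member of a given family $\mathcal A$. Each task runs for a random time, and its duration and reward become known when it ends.

For i.i.d. rewards, Ito et al. obtained $\tilde O(\sqrt T)$ regret under every constraint. The obstacle they identified is idle time: before moving to a new set of tasks, the player has to wait for old ones to finish. They avoid it by moving only $O(\ln T)$ times, and they close by suggesting a model in which tasks can be aborted.

When rewards change over time, the player has to keep moving. The obvious way to account for this is a constant cost per move, which leads to regret of order about $T^{2/3}$ [1, 8]. The player can often do much better. Suppose that a move requires several running tasks to leave. The player can keep restarting them until they happen to be almost in step, and then move at almost no cost. Such moments are rare, however, and rare moves slow down learning.

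We show that this trade-off determines the regret, and that the groups of tasks that must leave together can be read from the polytope $P=\operatorname{conv}\mathcal A$. Call two feasible sets *adjacent* if they are the endpoints of an edge of $P$, and define the *exchange number*

$$\kappa=\max\{|A\setminus A'| : A,A'\in\mathcal A\text{ adjacent}\}.$$

The three constraint classes considered in [11] behave differently.

**Example 1** (Matching constraint). Two matchings are adjacent exactly when their symmetric difference is a single path or cycle [7]. With $m\ge2$ workers and $m$ jobs, and all pairs allowed, $\kappa=m$.

**Example 2** (Knapsack constraint). A machine has $k$ processors. There are $k$ tasks that need one processor each and one task that needs all of them. Here $\kappa=k$.

**Example 3** (Matroid constraint). An edge of a matroid polytope adds, deletes or swaps one element [15, Chapter 40]. Hence $\kappa=1$, however many tasks run at once.

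### 1.1 Contribution

Our main result is that the minimax regret $R_T^*$ satisfies

$$\Omega\big(\Psi(T)/\ln^2T\big)\le R_T^*\le O\big(\Psi(T)\ln^{5/2}T\big),\qquad \Psi(T)=\inf_{0<\epsilon\le1}\Big\{\epsilon^{1/3}T^{2/3}+\sqrt{T/\lambda(\epsilon)}\Big\}. \tag{1}$$

The function $\lambda(\epsilon)$, given explicitly in (2), measures how often the hardest edge of $P$ can be crossed at cost $\epsilon$. It yields the following exponents of $T$.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | general $\kappa$ |
|---|---|---|---|---|
| Aborts allowed, any bounded densities | $1/2$ | $3/5$ | $5/8$ | $\frac{2\kappa-1}{3\kappa-1}$ |
| No aborts, uniform processing times | $1/2$ | $5/8$ | $9/14$ | $\frac{4\kappa-3}{6\kappa-4}$ |

The main difficulty in the upper bound is that the wait for a cheap move has an unknown law that differs from edge to edge. Simply waiting would bias both the time spent in each set and the reward estimates. We instead move at the first *record*, as in the secretary problem. The selected moment is cheap, and up to negligible error its law depends on neither the edge nor the processing times. A random walk along the edges of $P$ can then track a mirror-descent iterate.

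The main difficulty in the lower bound is that the player may idle or restart tasks in order to bring them into step. We prove that no policy can create enough cheap moves in this way.

**Summary of contributions.** (i) We characterize the minimax regret for every constraint and all regular processing-time distributions. (ii) We show that the option to abort saves a polynomial factor whenever $\kappa\ge2$. (iii) We give an algorithm that attains the rate of each instance without knowing its distributions or an upper bound on its processing times.

## 2 Problem Setup

There are $N$ tasks, and we identify sets of tasks with their indicator vectors. The family $\mathcal A\subsetneq\{0,1\}^N$ is closed under inclusion and contains all singletons. Let $M=\max_{a\in\mathcal A}\|a\|_1$.

Time is continuous, and the horizon $T$ is an integer. A *run* of task $i$ started at time $t$ has a random processing time $c$ and occupies $[t,t+c)$. Its *age* is the time since its start. At time $t+c$ the player sees the completion and receives $r_i(t,c)\in[0,1]$. The measurable functions $r_i$ are unknown and are fixed in advance by an adversary, with $r_i(t,c)=0$ for $t+c>T$.

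Each task has at most one run in progress, and the set of running tasks must lie in $\mathcal A$. Policies are non-anticipating, may randomize, and take finitely many actions. We consider two rules.

- Under the **no-abort rule**, as in [11], every run continues until completion.
- Under the **abort rule**, a run may be cancelled at any time. It then earns nothing, and the next run of that task starts afresh.

Let $c_i$ denote a processing time of task $i$. Write $\bar c_i=\mathbf E[c_i]$ and $\bar F_i(u)=\Pr[c_i>u]$, and let $b_i$ be the right endpoint of its support.

**Assumption 2.1.** All runs have independent processing times, and $c_i$ has a density $f_i\le K$ supported in $[1,C_{\rm u}]$. Under the no-abort rule only, the hazard rate $h_i=f_i/\bar F_i$ is also nondecreasing on some left neighborhood of $b_i$.

The last condition holds, for example, for every log-concave density. Throughout, implied constants depend only on $\mathcal A$ and the $f_i$, the horizon $T$ is sufficiently large, and $\epsilon_0<1/2$ is a sufficiently small positive constant.

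Let $G_i(t)$ be the expected reward from running task $i$ back to back, starting at time $t$. The regret against the best fixed set is

$$R_T=\max_{a\in\mathcal A}a^\top G(0)-\mathbf E[\text{total reward of the player}].$$

The minimax regret is $R_T^*=\inf_{\text{policy}}\sup_rR_T$, where the policy is allowed to know the $f_i$.

**Remark 2.2.** Our upper bound also covers random rewards that are correlated with the processing time. At most one completed run of a task starts in each interval $[m,m+1)$, so one can attach the reward noise to these intervals and condition on it.

To define $\lambda$, put

$$p_i(\epsilon)=\begin{cases}1&\text{under the abort rule,}\\ \Pr[h_i(c_i)>1/\epsilon]&\text{under the no-abort rule,}\end{cases}$$

and

$$\lambda_S(\epsilon)=\max_{j\in S}\prod_{i\in S\setminus\{j\}}\epsilon\,p_i(\epsilon),\qquad \lambda(\epsilon)=\min_{A,A'\text{ adjacent}}\lambda_{A\setminus A'}(\epsilon), \tag{2}$$

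with $\lambda_S=1$ for $|S|\le1$. Informally, task $j$ has just finished. Every other task of $S$ has either just started, so that aborting it is cheap, or is visibly about to finish, so that waiting for it is cheap.

Under the no-abort rule,

$$0<p_i(\epsilon)\le\Pr[\bar F_i(c_i)<K\epsilon]\le K\epsilon, \tag{3}$$

where positivity follows from $\int_0^{b_i}h_i=\infty$. Under both rules $0<\lambda\le1$, so $\sqrt T\le\Psi(T)=O(T^{2/3})$.

We use two standard facts from renewal theory [2]. Suppose task $i$ is run back to back. Let $\Gamma_i(t,u)$ be the expected reward received after time $t$, given age $u$ at time $t$. Thus $\Gamma_i(t,0)=G_i(t)$.

**Proposition 2.3.**

(i) *From any initial age, the law of the age after time $t$ is within total variation $O(e^{-\Omega(t)})$ of the stationary law, whose density is $\bar F_i(u)/\bar c_i$.*

(ii) *Uniformly over reward functions, $|\Gamma_i(t,u)-G_i(t)|=O(1)$ and $|G_i(t)-G_i(t')|=O(1+|t-t'|)$.*

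Proofs that are not in the main text appear in Appendix A.

## 3 Algorithm

The algorithm first runs each task alone $n_0=\lceil2\sqrt T\ln T\rceil$ times and records the longest processing time $\hat b_i$. It prices the release of task $i$ at age $u$ by

$$\psi_i(u)=u\quad\text{(abort rule)},\qquad \psi_i(u)=\max\{\hat b_i-u,0\}\quad\text{(no-abort rule)}.$$

The remaining time is divided into *epochs* with parameters $D=1,2,4,\dots$. Set

$$\ell=\lceil\ln^2T\rceil,\qquad L=4D\ell,\qquad \eta=\sqrt{L/T},\qquad \theta=\eta L .$$

An epoch consists of *phases* of length $L$, and a phase consists of $2D$ *slots* of length $2\ell$. The *window* of a slot starting at $t$ is $[t+\ell,t+\ell+1)$.

Phases are numbered from $1$ in each epoch. Phase $s$ starts at time $t_s$ with a running set $a_s$ and a target $y_s\in P_\eta:=(1-\eta)P+\eta\mathbf 1/N$. It first proposes an edge to cross.

**Lemma 3.1.** *For $a\in\mathcal A$ and $y\in P$, there is a random $a'\in\mathcal A$, equal or adjacent to $a$, such that $\mathbf E[a']=a+(y-a)/(2M)$ and $\mathbf E|a'_i-a_i|=|y_i-a_i|/(2M)$ for all $i$.*

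Let $a'_s$ be the proposal, and let $S$ be the set of tasks in $a_s$ but not in $a'_s$. The algorithm keeps restarting the tasks of $a_s$. In each slot $m$ it draws a *trigger* $j\in S$ uniformly and defines a time $\sigma_m$ and a *score* $X_m$:

- If $j$ completes in the window, then $\sigma_m$ is that moment and $X_m=\max_{i\in S\setminus\{j\}}\psi_i(\text{age of }i\text{ at }\sigma_m)$. An empty maximum is $0$.
- Otherwise, $\sigma_m$ is the end of the window and $X_m=\infty$.

If $S=\emptyset$, then $\sigma_m$ is uniform on the window and $X_m=0$. Ties between scores are broken by independent uniform variables.

To *switch* at $\sigma_m$, the algorithm stops restarting the tasks of $S$ and, under the abort rule, cancels their runs. Once none of them is running, it starts the new tasks of $a'_s$. All tasks of $a'_s$ are then run back to back. The running set is always contained in $a_s$ or in $a'_s$, so it is feasible. Since $\ell>C_{\rm u}+1$ for large $T$, a switch finishes within its slot.

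Let $\rho_{si}\in[0,L]$ be the reward received from task $i$ during $(t_s,t_{s+1}]$. The target is updated by mirror descent with the log-barrier (see, e.g., [16]):

$$g_{si}=\frac{\rho_{si}}{Ly_{si}},\qquad y_{s+1}=\arg\max_{y\in P_\eta}\big\{\eta\,g_s^\top y-\mathcal B(y,y_s)\big\}, \tag{4}$$

where $\mathcal B(y,y')=\sum_i\varphi(y_i/y'_i)$ and $\varphi(x)=x-1-\ln x$.

> **Algorithm 1** (Record switching along polytope edges)
>
> 1. Compute $\hat b_1,\dots,\hat b_N$ and set $D=1$.
> 2. Enter an epoch: let $a_1$ be the running set and $y_1=\mathbf 1/N$.
> 3. For $s=1,2,\dots$:
>    - If less than $L$ time remains, terminate.
>    - Draw $a'_s$ by applying Lemma 3.1 to $(a_s,y_s)$.
>    - Switch at $\sigma_m$ for the first $m\in\{D+1,\dots,2D\}$ whose score is below all earlier scores of the phase, and set $a_{s+1}=a'_s$. If there is no such $m$, set $a_{s+1}=a_s$.
>    - At the end of the phase, compute $y_{s+1}$ by (4).
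>    - If a switch was made with score above $\theta$, the phase *fails*: double $D$ and go to Step 2.

**Lemma 3.2.** *Suppose $\eta\le1/(4N)$. Then $|y_{s+1,i}/y_{si}-1|\le4N\eta$ for all $s,i$. Moreover, on every sample path and for every $x\in P_\eta$, the sums over the phases of an epoch satisfy*

$$\sum_{s}\sum_i\rho_{si}\ \ge\ \sum_ix_i\sum_s\frac{\rho_{si}}{y_{si}}-O(\eta T\ln T).$$

## 4 Regret Analysis

We first prove the upper bound in (1).

**Theorem 4.1.** *Under either rule and for all reward functions, Algorithm 1 has regret $R_T=O(\Psi(T)\ln^{5/2}T)$.*

Call the initialization *good* if $\bar F_i(\hat b_i)\le T^{-1/2}$ for all $i$. This fails with probability at most $N(1-T^{-1/2})^{n_0}\le NT^{-2}$.

Let $\mathbf E_s$ denote expectation given the history at $t_s$, and let $\pi_s$ be the conditional probability that phase $s$ fails. Put

$$\gamma=\frac1{4M},\qquad Q_{si}=G_i(t_s)-G_i(t_{s+1}).$$

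If task $i$ has age $u$ at $t_s$, let $e_{si}=\Gamma_i(t_s,u)-G_i(t_s)$. If it is not running, let $e_{si}=0$. By Proposition 2.3, $|Q_{si}|=O(L)$ and $|e_{si}|=O(a_{si})$.

**Lemma 4.2.** *After a good initialization,*

$$\mathbf E_s[a_{s+1,i}]=a_{si}+\gamma(y_{si}-a_{si})+O(T^{-2}), \tag{5}$$

$$\mathbf E_s[\rho_{si}+e_{s+1,i}-e_{si}]=a_{si}Q_{si}+(y_{si}-a_{si})Q'_{si}+O\big(\theta|y_{si}-a_{si}|+\pi_s+T^{-1}\big), \tag{6}$$

*where $Q'_{si}=O(L)$ depends on the history only through $t_s$ and $D$.*

The record rule is what makes $\gamma$ and $Q'_{si}$ independent of the current set. This lets the differences between $a_s$ and $y_s$ cancel in expectation over an epoch.

**Lemma 4.3.** *Condition on a good initialization and on the history at the start of an epoch, and let $\bar s$ be its last phase. For every $a^*\in\mathcal A$,*

$$\mathbf E\sum_{s\le\bar s}\Big(Q_s^\top a^*-\sum_i\rho_{si}\Big)=O\big(\sqrt{LT}\ln T\big).$$

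**Lemma 4.4.** *For each $\epsilon\in(0,\epsilon_0]$, there is a number*

$$L^*=O\Big(\frac{\ln^3T}{\lambda(\epsilon)}+(\epsilon\ln T)^{2/3}T^{1/3}\Big)$$

*such that an epoch with $L>L^*$ is entered with probability $O(1/T)$.*

*Proof of Theorem 4.1.* A bad initialization contributes $O(1)$. Otherwise, telescope $a^{*\top}G(0)$ over the initialization, the phases, and the time left at termination.

By Proposition 2.3(ii), the initialization contributes $O(\sqrt T\ln T)$. Every epoch entered has $L\le2T$, so the leftover time contributes $O(L)=O(\sqrt{LT})$ to the final epoch. By Lemma 4.3, each epoch entered therefore contributes $O(\sqrt{LT}\ln T)$ in expectation.

The values of $L$ grow geometrically, so Lemma 4.4 gives

$$R_T=O\big(\sqrt{L^*T}\ln T\big)=O\Big(\big(\epsilon^{1/3}T^{2/3}+\sqrt{T/\lambda(\epsilon)}\big)\ln^{5/2}T\Big)$$

for every $\epsilon\le\epsilon_0$. Restricting the infimum in (1) to this range costs only a constant factor, because the objective is $O(T^{2/3})$ at $\epsilon_0$ and $\Omega(T^{2/3})$ beyond it. □

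### 4.1 Explicit Rates

**Proposition 4.5.**

(a) *Under the abort rule, $\Psi(T)=\Theta(T^{(2\kappa-1)/(3\kappa-1)})$.*

(b) *Under the no-abort rule, $\Psi(T)=\Omega(T^{(4\kappa-3)/(6\kappa-4)})$.*

(c) *Under the no-abort rule, suppose $f_i(u)=\Theta((b_i-u)^{\alpha_i-1})$ as $u\uparrow b_i$, with $\alpha_i\ge1$. Then $\Psi(T)=\Theta(T^{(2d+1)/(3d+2)})$, where*

$$d=\max_S\Big\{\sum_{i\in S}(1+\alpha_i)-\max_{i\in S}(1+\alpha_i)\Big\}$$

*and $S$ ranges over the nonempty sets $A\setminus A'$ with $A,A'$ adjacent.*

*Proof.* If $\lambda(\epsilon)=\Theta(\epsilon^d)$, the two terms of $\Psi$ balance at $\epsilon=T^{-1/(3d+2)}$, giving $\Psi(T)=\Theta(T^{(2d+1)/(3d+2)})$. In (a), $\lambda(\epsilon)=\epsilon^{\kappa-1}$. In (b), (3) gives $\lambda(\epsilon)=O(\epsilon^{2\kappa-2})$. In (c), $h_i(u)=\Theta(1/(b_i-u))$ near $b_i$, so $p_i(\epsilon)=\Theta(\epsilon^{\alpha_i})$. □

For $\kappa\ge2$, the exponent in (b) exceeds the one in (a). In Example 2 with $k=2$, densities $\alpha(2-u)^{\alpha-1}$ on $[1,2]$ give $d=1+\alpha$, and hence every exponent in $[5/8,2/3)$.

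### 4.2 Regret Lower Bound

**Theorem 4.6.** *Under either rule, $R_T^*=\Omega(\Psi(T)/\ln^2T)$, even if the player knows all processing-time distributions.*

The adversary confines the problem to one edge. Let $A,A'$ be adjacent, with neither containing the other, and put

$$S=A\setminus A',\qquad S'=A'\setminus A,\qquad U=A\cup A'.$$

Choose weights $w$ whose only maximizers over $\mathcal A$ are $A$ and $A'$. Deleting an element from either set must lower its weight, so $w_i>0$ on $U$. Consequently $w(S)=w(S')>0$, and

$$A'\cup\{i\}\notin\mathcal A\qquad(i\in S). \tag{7}$$

For $t\in[0,T)$, let $z(t)$ be the set of tasks in $U$ that have a run covering $t$ which is completed by time $T$. Call $t$ *wasted* if $z(t)\notin\{A,A'\}$, and let $V$ be the total wasted time.

The *mode* at time $t$ is the most recent value of $z$ in $\{A,A'\}$, or $A'$ if there is none. Let $Z$ count the changes of mode from $A$ to $A'$. The following lemma shows that, up to constant factors, all but $T\lambda_S(\epsilon)$ changes waste $\epsilon$ time each on average.

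**Lemma 4.7.** *For every policy, all reward functions and all $\epsilon\in(0,\epsilon_0]$,*

$$\mathbf E[Z]=O\big(\mathbf E[V]/\epsilon+T\lambda_S(\epsilon)+1\big).$$

Appendix A.8 hides a small advantage for $A$ or $A'$ under multiscale Gaussian noise, following Dekel et al. [8]. Detecting the advantage requires $Z+V$ to be large, and Lemma 4.7 converts this into regret.

## 5 Related Work

The closest work is Ito et al. [11], from which we take the model and the use of phases. They treat i.i.d. rewards and integer processing times, and they also optimize the dependence on $N$, $M$ and the range of the processing times. Later stochastic models include heterogeneous agents [17] and workers who are replaced asynchronously [13]. Cayci et al. [5] study aborts in stochastic bandits that run one task at a time.

Without processing times, adversarial combinatorial semi-bandits have $O(\sqrt T)$ regret under every constraint [3]. With unit switching costs, batching gives $\tilde O(T^{2/3})$ [1]. Dekel et al. [8] proved a matching lower bound up to logarithms, and Gan [10] found the exact logarithmic factor. The term $\epsilon^{1/3}T^{2/3}$ in (1) is the known rate for a prescribed switching cost $\epsilon$ [8]. In our problem the cost is not prescribed, since the player controls it through timing.

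Cesa-Bianchi et al. [6] classify feedback graphs with switching costs into the rates $\sqrt T$, $T^{2/3}$ and $T$. Like us, they add further noise to the multiscale process. The same three rates classify nontrivial finite partial-monitoring games [4], while intermediate exponents occur with infinitely many outcomes [12].

Moving only between neighboring actions is an idea of Foster and Rakhlin [9] in partial monitoring. The distribution-free law of record times is classical [14].

## 6 Conclusion and limitation

The minimax regret of adversarial bandit task assignment is determined by the edges of the constraint polytope and, when aborts are forbidden, by the hazard rates of the processing times.

Our bounds are tight in $T$ up to logarithmic factors. We have not optimized their dependence on the instance or studied running time. We assume independent processing times with densities, so the integer-valued model of [11] is not a special case. On a fixed lattice, exact coincidences have positive probability and the rates may differ. Finally, the benchmark is a fixed set of tasks run to completion. Competing with policies that use timeouts is a separate question.

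## A Omitted Proofs

### A.1 Proof of Proposition 2.3

The convolution $f_i*f_i$ is continuous, and hence positive on an open interval. Some higher convolution power is therefore bounded below by a positive constant on an interval of the form $[t_0-C_{\rm u}-1,t_0]$.

The current run ends within time $C_{\rm u}$. So, from any initial age, a fixed later completion has density bounded below on $[t_0-1,t_0]$. Runs last at least $1$, so the age at $t_0$ has density bounded below on $(0,1)$.

This is Doeblin's condition for the age process, and it gives (i). It also gives a coupling under which two age processes with arbitrary initial ages agree forever after a time of mean $O(1)$. Each process earns at most $1$ in any half-open unit interval, so $|\Gamma_i(t,u)-G_i(t)|=O(1)$.

For $t<t'$, the value $G_i(t)$ is the expected reward in $(t,t']$ plus an average of values $\Gamma_i(t',u)$. This gives the second bound in (ii). □

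### A.2 Proof of Lemma 3.1

A polytope lies in the cone generated by the edges at any of its vertices. Hence $y-a=\sum_b\mu_b(b-a)$ with $\mu_b\ge0$, where $b$ ranges over the neighbors of $a$. For each $i$, the numbers $b_i-a_i$ are all nonnegative or all nonpositive. Therefore

$$\sum_b\mu_b\le\sum_b\mu_b\|b-a\|_1=\|y-a\|_1\le2M .$$

Take $a'=b$ with probability $\mu_b/(2M)$, and $a'=a$ otherwise. Both identities follow. □

### A.3 Proof of Lemma 3.2

Let $\delta=\max_i|y_{s+1,i}/y_{si}-1|$. Compare $y_{s+1}$ with $y_s$ in (4), using $g_{si}y_{si}\in[0,1]$ and $\varphi(x)\ge(x-1)^2/(2\max\{1,x\})$. This gives

$$\frac{\delta^2}{2(1+\delta)}\le\mathcal B(y_{s+1},y_s)\le\eta\,g_s^\top(y_{s+1}-y_s)\le\eta N\delta .$$

Since $\eta N\le1/4$, we get $\delta\le4N\eta$.

First-order optimality in (4) gives $\eta\,g_s^\top(x-y_{s+1})\le\mathcal B(x,y_s)-\mathcal B(x,y_{s+1})$. There are at most $\eta^{-2}$ phases. Also $\mathcal B(x,y_1)=O(\ln T)$, because $Nx_i\in[\eta,N]$. Thus

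$$\sum_sg_s^\top(x-y_s)\le\frac{\mathcal B(x,y_1)}\eta+\frac{4N^2}\eta=O\Big(\frac{\ln T}\eta\Big).$$

Multiply by $L=\eta^2T$. □

### A.4 Proof of Lemma 4.2

Condition on the history at $t_s$ and on $a'_s$. Define $\sigma_m$ and $X_m$ for all $2D$ slots as though the tasks of $S$ were restarted throughout the phase. This agrees with the real process up to the switch.

**Independent slots.** The *data* of a slot are its trigger, tie-breaker, time $\sigma_m$ and score, together with the ages and remaining times of the runs of $S$ at $\sigma_m$ (excluding the trigger if it has just completed). They are determined by the end of the slot.

Each window opens $\ell$ time units after its slot begins. By Proposition 2.3(i), the data of all slots are within total variation $O(De^{-\Omega(\ell)})=O(T^{-3})$ of i.i.d. copies generated by independent stationary age processes. Every function of the data used below is $O(T)$. We may therefore compute in this ideal model at a cost of $O(T^{-2})$.

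**The switching time.** In the ideal model, completions of the trigger have constant intensity, and at most one falls in the window. Given that one does, $\sigma_m$ is uniform on the window. The other tasks' ages and remaining times then have their stationary law, whatever the value of $\sigma_m$.

Put $\tau_m=\sigma_m$ if $X_m<\infty$, and otherwise let $\tau_m$ be an independent uniform point of the window. Then the $\tau_m$ are uniform on their windows. They are jointly independent of the scores, the tie-breakers, and the ages and remaining times in slots with finite score. This also holds when $S=\emptyset$.

No switch occurs in slots $D+1,\dots,m$ exactly when the least of the first $m$ scores is among the first $D$. This has probability $D/m$. So a switch occurs with probability $1/2$, which together with Lemma 3.1 proves (5). Moreover, if $m^*$ is the switching slot, the law of $\tau=\tau_{m^*}$ given a switch depends only on $t_s$ and $D$.

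**The value of a switch.** While task $i$ is run back to back, its reward so far plus $\Gamma_i(t,\text{age})$ is a bounded martingale. Optional stopping in the real process gives

$$\mathbf E\big[\rho_{si}+a_{s+1,i}G_i(t_{s+1})+e_{s+1,i}\big]-a_{si}G_i(t_s)-e_{si}=\mathbf E[J], \tag{8}$$

where

- $J=0$ if $a_{s+1,i}=a_{si}$;
- $J=G_i(t)$ if $i$ is brought in at time $t$;
- $J=-G_i(t)$ if $i$ is dropped upon completing at time $t$;
- $J=-\Gamma_i(t,u)$ if $i$ is aborted at time $t$ and age $u$.

For $u<1$ we have $\Gamma_i(t,u)=G_i(t-u)$, since no run ends before age $1$. For $u\ge1$ the two differ by $O(1)=O(u)$. Hence, whenever there is a switch,

$$J=(a'_{si}-a_{si})\big(G_i(\tau+\delta)+O(|\delta|)\big)$$

for a displacement $\delta$ with $|\delta|\le C_{\rm u}+1$.

If $X_{m^*}>\theta$, the phase fails, and replacing $\delta$ by $0$ costs $O(1)$.

If $X_{m^*}\le\theta$, then $\delta$ is zero, minus an age, a remaining time, or a maximum of remaining times. Given $m^*$ and $\delta$, the time $\tau$ is thus still uniform on its window $[t,t+1)$. By Proposition 2.3(ii),

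$$\int_t^{t+1}\big(G_i(x+\delta)-G_i(x)\big)\,dx=\int_0^\delta\big(G_i(t+1+x)-G_i(t+x)\big)\,dx=O(|\delta|).$$

In this case $|\delta|\le\theta$, unless the phase starts a run of some task $j$ that is longer than $\hat b_j$. After a good initialization, the latter event has probability $O(L/\sqrt T)=O(\theta)$.

Averaging over $a'_s$ with Lemma 3.1 yields

$$\mathbf E_s[J]=\gamma(y_{si}-a_{si})\,\mathbf E[G_i(\tau)\mid\text{switch}]+O\big(\theta|y_{si}-a_{si}|+\pi_s+T^{-2}\big).$$

Substituting this and (5) into (8) proves (6) with

$$Q'_{si}=\gamma\big(\mathbf E[G_i(\tau)\mid\text{switch}]-G_i(t_{s+1})\big)=O(L).\qquad\square$$

### A.5 Proof of Lemma 4.3

Note that $\sqrt{LT}=\eta T=L/\eta$. Since $0\le G_i\le T$, the claim is trivial unless $\eta$ is below a small constant, which we now assume.

Let $n\le\eta^{-2}$ be the number of whole phases that fit before $T$. Under the conditioning, $Q_s$ and $Q'_s$ are deterministic for $s\le n$. The event $\{s\le\bar s\}$ is known at time $t_s$.

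Fix $i$ and drop it from the notation. Put

$$\xi_s=a_s/y_s\le N/\eta,\qquad v_s=\mathbf E\big[\mathbf 1[s\le\bar s]\,\xi_s\big],\qquad \beta_s=\mathbf E\big[\mathbf 1[s\le\bar s](1-\xi_s)\big].$$

On $\{s\le\bar s\}$, (5) and Lemma 3.2 give

$$\mathbf E_s[\xi_{s+1}]=(1-\gamma)\xi_s+\gamma+O(\eta(1+\xi_s)).$$

Hence $v_{s+1}\le(1-\gamma/2)v_s+1$. As $v_1\le N$, we obtain $v_s=O(1)$.

Since $\mathbf 1[s+1\le\bar s]=\mathbf 1[s\le\bar s]-\mathbf 1[\bar s=s]$, the same identity gives

$$|\beta_{s+1}|\le(1-\gamma)|\beta_s|+O\big(\eta+\Pr[\bar s=s]/\eta\big).$$

It follows that $\sum_{s\le n}|\beta_s|=O(1+\eta n+1/\eta)=O(1/\eta)$.

Dividing (6) by $y_s$ gives

$$\mathbf E_s\Big[\frac{\rho_s+e_{s+1}-e_s}{y_s}\Big]=Q_s+(1-\xi_s)(Q'_s-Q_s)+O\Big(\theta(1+\xi_s)+\frac{\pi_s+T^{-1}}\eta\Big).$$

Sum over $s\le\bar s$ and take expectations. The second term on the right contributes $O(L\sum_s|\beta_s|)=O(\eta T)$. At most one phase of the epoch fails, so the last term contributes $O(n\theta+1/\eta)=O(\eta T)$.

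Summation by parts, $|e_s|=O(a_s)$ and Lemma 3.2 give

$$\Big|\sum_{s\le\bar s}\frac{e_{s+1}-e_s}{y_s}\Big|=O\Big(\frac1\eta+\eta\sum_{s\le\bar s}\xi_s\Big),$$

whose expectation is $O(1/\eta)$. Therefore, for every $i$,

$$\mathbf E\sum_{s\le\bar s}\frac{\rho_{si}}{y_{si}}\ge\mathbf E\sum_{s\le\bar s}Q_{si}-O(\eta T).$$

Apply Lemma 3.2 with $x=(1-\eta)a^*+\eta\mathbf 1/N$. Replacing $x$ by $a^*$ costs $O(\eta T)$, because $|\sum_sQ_{si}|\le T$. □

### A.6 Proof of Lemma 4.4

Suppose $\theta\ge4\epsilon\ln T$. We claim that a stationary age of task $i$ satisfies $\psi_i\le\theta$ with probability at least $\epsilon p_i(\epsilon)/C_{\rm u}$. Under the abort rule, the ages in $[0,\epsilon]$ suffice.

Under the no-abort rule, $h_i\le K/\bar F_i$ is bounded outside any neighborhood of $b_i$, and it is nondecreasing near $b_i$. For $\epsilon\le\epsilon_0$, the set $\{h_i>1/\epsilon\}$ is therefore an interval from some $u_i\ge1$ to $b_i$. We have

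$$\bar F_i(u_i)=p_i(\epsilon),\qquad \bar F_i(u_i+x)\le e^{-x/\epsilon}\quad(x\ge0).$$

Except with probability $Nn_0T^{-3}$, the initialization thus gives $\hat b_i\le u_i+3\epsilon\ln T$ for all $i$. On this event, every age in $[u_i-\epsilon,u_i]$ has $\psi_i\le\theta$. The stationary density there is at least $p_i(\epsilon)/C_{\rm u}$, which proves the claim.

If $S\neq\emptyset$, the trigger attains the maximum in (2) with probability at least $1/M$. It then completes in the window with probability at least $1/C_{\rm u}$. So in the ideal model of A.4,

$$\Pr[X_m\le\theta]\ge\frac{\lambda(\epsilon)}{MC_{\rm u}^M},$$

and this is trivially true if $S=\emptyset$.

A phase can fail only if $X_1,\dots,X_D$ all exceed $\theta$. If $D\ge2MC_{\rm u}^M\ln T/\lambda(\epsilon)$, this has probability $O(T^{-2})$.

Let $L^*$ correspond to the least power of two $D$ that satisfies both this condition and $\theta=L^{3/2}/\sqrt T\ge4\epsilon\ln T$. It has the stated size. A union bound over the at most $T$ phases of that epoch completes the proof. □

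### A.7 Proof of Lemma 4.7

**A product bound.** We may assume that a run of task $i$ started in $[m,m+1)$ has processing time $c_{i,m}$, where these variables are independent with densities $f_i$. Indeed, if two runs of $i$ start in that interval, the earlier one was aborted before age $1$ and revealed nothing. Give the last such run the *label* $(i,m)$. Distinct completed runs have distinct labels.

No run started at or after time $m$ completes before $m+1$. Hence all start times in $[m,m+1)$ are determined by the player's randomness and the variables $c_{j,m'}$ with $m'<m$. Given these, the run labelled $(i,m)$ completes in a prescribed interval of length $x$ only if $c_{i,m}$ lies in a known set of probability at most $Kx$. Successive conditioning gives the following.

> (P) Fix distinct labels. For each one, prescribe either an interval of length $x$ for its completion time, with factor $Kx$, or a set $E$ for its processing time, with factor $\Pr[c_i\in E]$. The probability that all prescriptions hold is at most the product of the factors.

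**Quick changes.** Let $k=|S|$. To each change from $A$ to $A'$ there correspond times $t\le t'$ such that $z=A$ just before $t$, the interval $[t,t')$ is wasted, and $z(t')=A'$. Call the change *quick* if $t'-t\le\epsilon$. At most $V/\epsilon$ changes are not quick.

Consider a quick change and put $n=\lfloor t/\epsilon\rfloor$. The $k$ runs of $S$ in progress just before $t$, which we call its *final runs*, all complete in $[t,t']\subseteq[n\epsilon,(n+2)\epsilon]$. Distinct changes have distinct final runs. Since $2\epsilon<1$, each $n$ belongs to at most one quick change.

**Abort rule.** There are $O(T/\epsilon)$ values of $n$, and for each there are $O(1)$ choices for the labels of the final runs. By (P), the expected number of quick changes is

$$O\big((T/\epsilon)(2K\epsilon)^k\big)=O(T\lambda_S(\epsilon)).$$

**No-abort rule.** By (P), simultaneous completions have probability zero. In a quick change, let $j$ be the task whose final run ends first. It is not restarted by time $t'$. Otherwise it would still be running at $t'$, contradicting (7).

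Call a run of $i$ with processing time $c$ *late* if $h_i(c)>1/\epsilon$. Call a run started at $t_0$ *cold* if its task has no completion in $[t_0-\epsilon,t_0]$. Every quick change is of at least one of the following types.

*Type 1: the final run of some $i\ne j$ is not late.* This run ends at hazard at most $1/\epsilon$, while another task of $S$ is idle. By (7), any time at which $i$ runs while another task of $S$ is idle is wasted. The conditional completion intensity of a run equals its hazard rate. So the expected number of these completions, summed over $i$, is at most $k\,\mathbf E[V]/\epsilon$.

*Type 2: the final run of some $i\ne j$ is late and cold.* Consider the cold runs of $i$. Discard at most one that starts before time $\epsilon$ and at most one that is unfinished at $T$. For the others, the intervals $[t_0-\epsilon,t_0+c)$ are disjoint.

We have $z\ne A$ on $[t_0-\epsilon,t_0)$ and $z\neq A'$ on $[t_0,t_0+c)$. So each interval contains either at least $\epsilon$ wasted time or a change from $A'$ to $A$. Task $i$ therefore has at most $V/\epsilon+Z+3$ cold runs.

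Coldness is known when a run starts, and the run is then late with probability $p_i(\epsilon)\le K\epsilon$. For $\epsilon_0\le1/(2MK)$, the expected number of Type 2 changes is at most $\frac12\mathbf E[V/\epsilon+Z+3]$.

*Type 3: the final runs of all $i\ne j$ are late and not cold.* Fix $n$ and $j$. For each $i\ne j$, also fix the integer $n_i$ such that the final run of $i$ has processing time in $[n_i\epsilon,(n_i+1)\epsilon)$. The preceding run of $i$ then completes in

$$[(n-n_i-2)\epsilon,\ (n-n_i+2)\epsilon].$$

There are $O(1)$ choices for the labels of the $k$ final runs and the $k-1$ preceding runs. By (P), each choice has probability at most

$$2K\epsilon\prod_{i\in S\setminus\{j\}}\Big(4K\epsilon\,\Pr\big[h_i(c_i)>1/\epsilon,\ n_i\epsilon\le c_i<(n_i+1)\epsilon\big]\Big).$$

Summing over the $n_i$, the labels, $j$ and $n$ gives $O(T\lambda_S(\epsilon))$.

Together these bounds give

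$$\mathbf E[Z]\le\tfrac12\mathbf E[Z]+O\big(\mathbf E[V]/\epsilon+T\lambda_S(\epsilon)+1\big).$$

Since $Z\le T$, the lemma follows. □

### A.8 Proof of Theorem 4.6

**Parameters.** Write $\Psi=\Psi(T)$. As $\Psi=O(T^{2/3})$, there is a constant $c_0\in(0,1/2]$ such that $\epsilon:=c_0^3\Psi^3/T^2\le\epsilon_0$. Then $\epsilon^{1/3}T^{2/3}\le\Psi/2$, so the definition of $\Psi$ forces $\sqrt{T/\lambda(\epsilon)}\ge\Psi/2$. With $\Delta=\Psi/(T\ln^2T)$, we have

$$\frac{\Delta^3T}\epsilon=O(\ln^{-6}T),\qquad \Delta^2T\lambda(\epsilon)\le4\ln^{-4}T,\qquad \Delta=O(T^{-1/3}),\qquad \Delta T\to\infty. \tag{9}$$

**The edge.** Nested adjacent sets differ in exactly one element. Otherwise, moving one element of the difference from the larger set to the smaller would give two other vertices with the same midpoint. Nested pairs therefore have $\lambda_S=1$, the largest possible value.

A non-nested adjacent pair exists. To see this, take a minimal infeasible set and give weight $1$ to two of its elements, weight $2$ to its other elements, and weight $-1$ to all remaining tasks. There are exactly two maximizers, and they are not nested.

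We may thus choose $A,A'$ as in Section 4.2 with $\lambda_S(\epsilon)=\lambda(\epsilon)$. Scale $w$ so that $w_i\le1/(2C_{\rm u})$ on $U$. Let $w_0>0$ be such that all other feasible subsets of $U$ have weight at most $w(A)-2w_0$. There are finitely many edges, so all constants are uniform over this choice.

**The rewards.** Take independent standard Gaussians $\zeta_I$, indexed by the dyadic subintervals $I$ of $\{0,\dots,2^{\lceil\log_2T\rceil}-1\}$, and $\zeta_{i,m}$, indexed by $i\in U$ and $0\le m<T$. Let $W(t)=\sum_{I\ni\lfloor t\rfloor}\zeta_I$ and $\nu=c_1/\ln T$. For $\chi\in\{+1,-1\}$, define

$$q_i(t)=\begin{cases}w_i(1+\nu W(t)+\chi\Delta)&i\in S,\\ w_i(1+\nu W(t))&i\in S',\\ w_i&i\in A\cap A',\end{cases}\qquad \tilde r_i(t,c)=\int_t^{t+c}q_i(x)\,dx+\nu\zeta_{i,\lfloor t\rfloor}.$$

For $i\in U$ and $t+c\le T$, let $r_i(t,c)$ be $\tilde r_i(t,c)$ clipped to $[0,1]$. All other rewards are zero.

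Let $\mathcal E$ be the event that all $|\nu W(t)|$ and $|\nu\zeta_{i,m}|$ are below a small constant. We choose this constant so that, on $\mathcal E$, no clipping occurs and every other feasible subset of $U$ trails both $A$ and $A'$ in $q(t)$-weight by at least $w_0$. Since $W(t)$ has variance $O(\ln T)$, a small enough $c_1$ gives $\Pr[\mathcal E^c]\le T^{-4}$.

Each $\zeta_{i,m}$ is collected at most once, and whether it is collected is independent of its value. These terms therefore have total mean zero. Total unclipped rewards have second moment $O(T^2)$, so $\mathcal E^c$ contributes $O(1)$ by Cauchy–Schwarz. Every policy thus has expected reward

$$\mathbf E\Big[\mathbf 1_{\mathcal E}\int_0^Tq(t)^\top z(t)\,dt\Big]+O(1).$$

The $q(t)$-weight of $A$ minus that of $A'$ is $\chi\,w(S)\Delta$. Fix a policy with worst-case regret $R$, and let $T_A$ be the time during which $z=A$. Comparing with running $A$ when $\chi=+1$, and $A'$ when $\chi=-1$, gives

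$$R+O(1)\ \ge\ \max\big\{w_0\mathbf E_+[V],\ \ w(S)\Delta\,\mathbf E_+[T-T_A],\ \ w(S)\Delta\,\mathbf E_-[T_A]\big\}. \tag{10}$$

**The information.** Condition on the processing times and the player's randomness, whose laws do not depend on $\chi$. Consider the unclipped rewards of the runs of $U$ completed by time $T$, in order of completion. The identity of the next run is a function of the earlier rewards.

For a fixed list of runs, the reward vector has the form $\mu+\chi\Delta v+\nu\Lambda\zeta$. Here $\zeta$ collects all the Gaussians. The entry of $v$ is $w_ic$ for a run of $i\in S$ of length $c$, and it is zero for all other runs. The matrix $\Lambda$ has full row rank, because each run has its own variable $\zeta_{i,m}$.

Given the earlier rewards, the next reward has the same Gaussian conditional law as if the list had been fixed in advance. Its variance does not depend on $\chi$, and the difference of its two means depends only on the list. The conditional divergences along a list therefore sum to the divergence for that fixed list. By the chain rule, the divergence between the two laws of the whole experiment is

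$$\mathrm{KL}=\frac{2\Delta^2}{\nu^2}\,\mathbf E_+\big[v^\top(\Lambda\Lambda^\top)^{-1}v\big]=\frac{2\Delta^2}{\nu^2}\,\mathbf E_+\big[\min\{\|x\|_2^2:\Lambda x=v\}\big]. \tag{11}$$

We construct a solution $x$ of small norm. The integer times at which the mode is $A$ form at most $Z+1$ intervals. They are thus a disjoint union of $O((Z+1)\ln T)$ dyadic intervals. Set $x_I=1$ on these, and initially set all other coordinates to zero.

The equation of every run of $A\cap A'$ now holds. So does the equation of a run $[t,t+c)$ of $S\cup S'$, provided that the run is not entirely wasted and the mode is constant on $[\lfloor t\rfloor,t+c)$. In that case the mode is $A$ for a run of $S$, and $A'$ for a run of $S'$.

Runs have length between $1$ and $C_{\rm u}$, so only $O(V+Z+1)$ runs remain. Correct each one through its own coordinate $x_{i,m}$, by an amount of absolute value at most $w_iC_{\rm u}\le1$. Then (11) gives

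$$\mathrm{KL}=O\big(\Delta^2\ln^3T\cdot\mathbf E_+[Z+V+1]\big). \tag{12}$$

**Conclusion.** Suppose $R\le w(S)\Delta T/3$. By (10), $\mathbf E_+[V]=O(\Delta T)$. Lemma 4.7, (12) and (9) then yield

$$\mathrm{KL}=O\Big(\Delta^2\ln^3T\,\Big(\frac{\Delta T}\epsilon+T\lambda(\epsilon)+1\Big)\Big)=O(1/\ln T).$$

By Pinsker's inequality, $|\mathbf E_+[T_A]-\mathbf E_-[T_A]|=o(T)$. Adding the last two bounds in (10) gives $2R\ge(1-o(1))\,w(S)\Delta T$, a contradiction for large $T$. Hence

$$R>w(S)\Delta T/3=\Omega\big(\Psi(T)/\ln^2T\big).\qquad\square$$
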